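# On the Stability of Generalized Mixed Variational Inequalities under Perturbations of the Constraint Set Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the solution of a generalized mixed variational inequality depends continuously on its convex constraint set, all other data being fixed. The space is reflexive, the operator is maximal monotone and everywhere defined, and the functional is convex and uniformly continuous. Let $Z$ be the solution set of the unconstrained problem. For a uniquely solvable problem on a bounded closed convex set $K$, continuity in the Hausdorff metric holds if and only if the problem is Hadamard well-posed or $0\in\operatorname{int}(K-Z)$. It suffices to test rank-one affine deformations of $K$ or, in a Hilbert space, rigid motions of $K$. For unbounded sets, a localized criterion is proved for bounded Hausdorff convergence. Perturbations that only enlarge $K$ are also studied.

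## 1. Introduction

A problem is well-posed in the sense of Tykhonov [1] if its approximate solutions converge to a unique solution. It is well-posed in the sense of Hadamard if that solution depends continuously on the data; see [2]. For minimization problems, the two notions have been compared by requiring well-posedness on whole families of convex sets [3], by perturbing the objective function [4, 5], and by admitting nonconvex constraint sets [6].

For variational inequalities, sufficient conditions for the convergence of solutions on varying convex sets go back to Mosco [7]. Well-posedness by perturbations, Levitin–Polyak (LP) well-posedness and Hadamard well-posedness of mixed problems were studied in [8–10].

In 2021, Ceng, Liou, Wen, Hu, He and Cui [11] proved that Hadamard and LP well-posedness are equivalent for a generalized mixed variational inequality $\mathrm{GMVI}(F,\phi,K)$ with uniformly continuous $\phi$. They allow a constant to be added to the inequality, $\phi$ to be perturbed uniformly, and $K$ to be enlarged to a closed set. An approximate solution is then made exact by subtracting its tolerance from the inequality. This suggests a question: *if $F$ and $\phi$ are left untouched, can every approximate solution be produced just by moving the convex set $K$?*

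We show that, for monotone problems on bounded sets satisfying assumption (H) below, the answer is yes up to a vanishing error, apart from one explicitly described case. Let $Z$ be the solution set of the unconstrained problem.

- If $0\notin\operatorname{int}(K-Z)$, every LP approximating sequence is asymptotic to a sequence of exact solutions on affine copies of $K$ that converge to $K$. In a Hilbert space the copies can be congruent to $K$ (Theorem 1).
- If $0\in\operatorname{int}(K-Z)$, the solution set satisfies a Lipschitz estimate with respect to the constraint set, even when the problem is ill-posed (Theorem 2).

This gives a necessary and sufficient condition for the stability of a single uniquely solvable problem under convex perturbations of its constraint set (Theorem 3), with a localized version for unbounded sets (Theorem 4). As far as we know, the criterion is new even for convex minimization.

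We then examine the restriction to enlargements of $K$ made in [11]. It can be removed from the definition of Hadamard well-posedness when $K$ is bounded, but not in general. For bounded $K$, convex enlargements alone detect ill-posedness if the solution is unique and has a unique, nonzero multiplier (Theorem 5). Finally, we identify the points of a bounded $K$ at which each kind of stability is automatic for strictly monotone problems (Theorem 6).

## 2. Preliminaries

Let $X$ be a real reflexive Banach space with closed unit ball $B$. We write $d(x,C)$ for the distance from a point to a set, $\mathcal H$ for the Hausdorff distance, and $\rightharpoonup$ for weak convergence. Conditions on the terms of a sequence are required only for large indices. Throughout, $K\subset X$ is nonempty, closed and convex, and $D=\operatorname{diam}K$. We always assume:

**(H)** $F:X\to2^{X^*}$ is maximal monotone with nonempty values, and $\phi:X\to\mathbf R$ is convex and uniformly continuous.

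Such a $\phi$ is Lipschitz; let $\ell$ be a Lipschitz constant. Assumption (H) covers the monotone $\mathcal H$-hemicontinuous mappings of [11]. Indeed, for such a mapping, given $u,u'\in F(x)$ and $h\in X$, there are $u_t\in F(x+th)$ with $u_t\to u$ as $t\downarrow0$. Monotonicity gives $\langle u-u',h\rangle\ge0$. Thus $F$ is single-valued and hemicontinuous, hence maximal monotone.

For a nonempty closed set $C$, the problem $\mathrm{GMVI}(F,\phi,C)$ is to find $x\in C$ such that, for some $u\in F(x)$,
$$\langle u,x-k\rangle+\phi(x)-\phi(k)\le0,\qquad\forall k\in C.\tag{1}$$
Its solution set is denoted by $S(C)$, and $Z=S(X)$.

*Definition 1* (see [9]). A sequence $\{x_n\}$ is *LP approximating* if $d(x_n,K)\to0$ and there are $u_n\in F(x_n)$ and $0<\epsilon_n\to0$ such that
$$\langle u_n,x_n-k\rangle+\phi(x_n)-\phi(k)\le\epsilon_n,\qquad\forall k\in K.\tag{2}$$
The problem is *LP well-posed* if $S(K)=\{x^*\}$ and every such sequence converges to $x^*$.

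*Definition 2* (see [11]). The problem is *Hadamard well-posed* if $S(K)=\{x^*\}$ and $x_n\to x^*$ whenever $x_n\in K_n$, $u_n\in F(x_n)$ and
$$\langle u_n,x_n-k\rangle+\lambda_n+\phi_n(x_n)-\phi_n(k)\le0,\qquad\forall k\in K_n.\tag{3}$$
Here $\lambda_n\to0$, $\sup_X|\phi_n-\phi|\to0$, and the $K_n\supset K$ are closed sets with $\mathcal H(K_n,K)\to0$.

These two notions of well-posedness coincide [11, Theorems 1 and 2]: a sequence as in (3) is LP approximating, and (2) gives (3) with $\lambda_n=-\epsilon_n$, $\phi_n=\phi$ and $K_n=K\cup\{x_n\}$. We use this without further mention.

*Definition 3.* The problem is *constraint stable* if $S(K)=\{x^*\}$ and $y_n\to x^*$ whenever $y_n\in S(K_n)$, where the $K_n$ are closed and convex and $\mathcal H(K_n,K)\to0$. It is *outer stable* if the convergence is required only when, in addition, $K_n\supset K$.

*Definition 4.* A *deformation* is a sequence of affine homeomorphisms $T_nx=L_nx+b_n$ of $X$ with $\|L_n-I\|+\|b_n\|\to0$. It is *rank-one* if each $L_n-I$ has rank at most one. In a Hilbert space, it is *rigid* if each $L_n$ is orthogonal.

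*Definition 5.* The problem is *transversal* if $0\in\operatorname{int}(K-Z)$. In particular, it is not transversal if $K\cap Z=\emptyset$.

Put $A=F+\partial\phi$, and consider the gap functions
$$\gamma_C(x,w)=\sup_{k\in C}\langle w,x-k\rangle,\qquad m(x)=\sup\{\langle w,x-k\rangle:k\in K,\ w\in A(k)\}.\tag{4}$$
We abbreviate $\gamma_K$ to $\gamma$. The function $m$ is convex and weakly lower semicontinuous.

By the sum theorem, $A$ and its sum with the normal cone operator of any nonempty closed convex set are maximal monotone. The following facts are therefore standard.

**Proposition 1** (see [12–14]).

(i) *$A$ is locally bounded.*

(ii) *If $w_n\in A(y_n)$, $y_n\rightharpoonup y$, $w_n\rightharpoonup w$ and $\limsup\langle w_n,y_n-y\rangle\le0$, then $w\in A(y)$ and $\langle w_n,y_n-y\rangle\to0$.*

(iii) *For nonempty closed convex $C$, the set $S(C)$ consists of the points $x\in C$ such that $\gamma_C(x,w)\le0$ for some $w\in A(x)$. It is closed and convex, and it is nonempty if $C$ is bounded.*

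(iv) *$S(K)=\{x\in K:m(x)\le0\}$.*

A functional $w$ as in (iii) is called a *multiplier* of the solution $x$.

**Proposition 2** (see [15]). *Let $e\in X^*$, $k_0\in K$ and $\epsilon>0$ satisfy $\langle e,k_0\rangle\le\inf_Ke+\epsilon$. Then there are $k_1\in K$ and $f\in X^*$ such that $\|k_1-k_0\|\le\sqrt\epsilon$, $\|f\|\le\sqrt\epsilon$, and $e+f$ attains its infimum over $K$ at $k_1$.*

**Lemma 1.** *Let $K$ be bounded. There are $r,M>0$ such that*
$$r\|w\|\le\gamma(x,w)+M\qquad\text{whenever }d(x,K)\le1,\ w\in A(x).\tag{5}$$
*Consequently, if $w_n\in A(y_n)$, $d(y_n,K)\to0$ and*
$$\gamma(y_n,w_n)\le\delta_n(1+\|w_n\|),\qquad 0\le\delta_n\to0,\tag{6}$$
*then $\{w_n\}$ is bounded and $\{y_n\}$ is LP approximating.*

*Proof.* Fix $k_0\in K$, and choose $r\in(0,1]$ so that $A$ is bounded by some $M_0>0$ on $k_0+rB$. For $h\in B$ and $w'\in A(k_0+rh)$, monotonicity gives
$$\langle w,k_0+rh-x\rangle\le\langle w',k_0+rh-x\rangle\le M_0(D+2).$$
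Taking the supremum over $h$ proves (5).

By (5) and (6), $\{w_n\}$ is bounded, so $\limsup\gamma(y_n,w_n)\le0$. Write $w_n=u_n+p_n$ with $u_n\in F(y_n)$ and $p_n\in\partial\phi(y_n)$. Since $\phi(y_n)-\phi(k)\le\langle p_n,y_n-k\rangle$, we obtain (2). $\square$

The next lemma is a quantitative form of Minty's argument.

**Lemma 2.** *Let $C$ be bounded, closed and convex, $c\in C$, and $0<t\le1$. There are $y\in C$ and $w\in A(y)$ such that*
$$\|y-c\|\le t\operatorname{diam}C,\qquad\gamma_C(y,w)\le t^{-1}\langle w,c-y\rangle.\tag{7}$$

*Proof.* Let $y$ be a solution on the set $c+t(C-c)\subset C$, with multiplier $w$. For $k\in C$,
$$\langle w,y-c\rangle+t\langle w,c-k\rangle\le0.$$
Taking $k=c$ gives $\langle w,y-c\rangle\le0$. Hence
$$\langle w,y-k\rangle\le\langle w,c-k\rangle\le t^{-1}\langle w,c-y\rangle.\qquad\square$$

We call $\{x_n\}$ a *Minty sequence* if $d(x_n,K)\to0$ and $\limsup m(x_n)\le0$.

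**Lemma 3.** *Let $K$ be bounded.*

(i) *Every LP approximating sequence is a Minty sequence.*

(ii) *For every Minty sequence $\{x_n\}$ there are $a_n\in K$ and a bounded sequence $w_n\in A(a_n)$ such that $a_n-x_n\to0$ and $0\le\gamma(a_n,w_n)\to0$.*

(iii) *If $S(K)=\{x^*\}$, every Minty sequence converges weakly to $x^*$.*

*Proof.* For $k\in K$ and $w\in A(k)$, monotonicity of $F$ and convexity of $\phi$ show that $\langle w,x_n-k\rangle$ is at most the left side of (2). This proves (i).

For (ii), choose $0<\epsilon_n\to0$ and $k_n\in K$ with $\|k_n-x_n\|\le\epsilon_n$ and $m(x_n)\le\epsilon_n$. Apply Lemma 2 with $C=K$, $c=k_n$ and $t=\sqrt{\epsilon_n}$. We get $a_n\in K$ and $w_n\in A(a_n)$ such that $a_n-x_n\to0$ and
$$\gamma(a_n,w_n)\le\frac{m(x_n)+\epsilon_n\|w_n\|}{\sqrt{\epsilon_n}}\le\sqrt{\epsilon_n}\,(1+\|w_n\|).$$
Now apply Lemma 1.

Finally, a Minty sequence is bounded, and each weak cluster point $x$ satisfies $x\in K$ and $m(x)\le0$. Proposition 1(iv) gives (iii). $\square$

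A point whose gap is small *relative to* $\|w\|$ is an exact solution on a nearby copy of $K$.

**Lemma 4.** *Let $K$ be bounded. Suppose that $w_n\in A(y_n)$ and*
$$d(y_n,K)\le\delta_n,\qquad\gamma(y_n,w_n)\le\delta_n\|w_n\|,\qquad0<\delta_n\to0.\tag{8}$$
*Then $y_n\in S(T_nK)$ for some rank-one deformation $\{T_n\}$. If $X$ is a Hilbert space, the same holds for some rigid deformation.*

*Proof.* Fix $n$ with $\delta_n<1/2$ and omit the index. Choose $k_0\in K$ with $\|y-k_0\|\le\delta$. If $w=0$, let $T$ be the translation by $y-k_0$.

Otherwise put $e=w/\|w\|$. By (8), $\langle e,k_0\rangle\le\inf_Ke+2\delta$. Take $k_1$ and $f$ from Proposition 2, and a unit vector $v$ with $\langle e,v\rangle=1$. Define
$$Lx=x+\langle f,x\rangle v,\qquad Tx=y+L(x-k_1).$$
Since $\|L-I\|\le\sqrt{2\delta}<1$, the map $T$ is an affine homeomorphism. We have $y=Tk_1$ and
$$\langle e,Tk-y\rangle=\langle e+f,k-k_1\rangle\ge0,\qquad\forall k\in K.$$
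Thus $y\in S(TK)$. Moreover,
$$\|T0\|\le\delta+\sqrt{2\delta}+\|L-I\|\sup_{k\in K}\|k\|,$$
so these maps form a deformation.

In a Hilbert space, put $e'=(e+f)/\|e+f\|$, which differs from $-e$. Let $L$ instead be the rotation of the plane spanned by $e$ and $e'$ that takes $e'$ to $e$, extended by the identity on the orthogonal complement. If $e'=e$, take $L=I$. Then $\|L-I\|=\|e-e'\|\le2\|f\|$, and $\langle e,Tk-y\rangle=\langle e',k-k_1\rangle\ge0$ for $k\in K$. $\square$

## 3. Well-Posedness and Constraint Stability

In this section, we compare Hadamard well-posedness with constraint stability. The first two theorems do not require uniqueness of the solution.

**Theorem 1.** *Let $K$ be bounded, and suppose that $\mathrm{GMVI}(F,\phi,K)$ is not transversal. For every Minty sequence $\{x_n\}$, and in particular for every LP approximating sequence, there are a rank-one deformation $\{T_n\}$ and points $y_n\in S(T_nK)$ such that*
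$$\|y_n-x_n\|\to0.$$
*If $X$ is a Hilbert space, the same holds with a rigid deformation.*

*Proof.* By Lemma 3, we may assume that $x_n\in K$ and that there are $w_n\in A(x_n)$ with $\epsilon_n:=\gamma(x_n,w_n)\to0$. The difficulty is that $\|w_n\|$ may tend to zero as fast as $\epsilon_n$.

We claim that, for each $t\in(0,1)$ and all sufficiently large $n$, there are $y\in X$ and $w\in A(y)$ such that
$$\|y-x_n\|\le(D+1)t,\qquad\gamma(y,w)\le3t\|w\|.\tag{9}$$

Since $0\notin\operatorname{int}(K-Z)$, there is $b$ with $\|b\|\le t^2$ and $(K+b)\cap Z=\emptyset$. Put
$$\eta=\inf\{\|w\|:y\in K+b,\ w\in A(y)\}.$$
Then $\eta>0$, since otherwise weak compactness of $K+b$ and Proposition 1(ii) would give a zero of $A$ in $K+b$. Let $n$ be so large that $\epsilon_n\le t^2\eta/(D+1)$.

If $\epsilon_n\le t\|w_n\|$, the pair $(x_n,w_n)$ satisfies (9). Otherwise,
$$\|w_n\|<\frac{t\eta}{D+1}.\tag{10}$$
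In this case, apply Lemma 2 with $C=K+b$ and $c=x_n+b$. The resulting pair $(y,w)$ satisfies $\|w\|\ge\eta$ and
$$\|y-x_n\|\le tD+t^2\le(D+1)t.$$
By monotonicity and (10),
$$\langle w,c-y\rangle\le\langle w_n,x_n-y\rangle+\langle w,b\rangle\le t^2\eta+t^2\|w\|\le2t^2\|w\|.$$
It follows from (7) that
$$\gamma(y,w)=\gamma_{K+b}(y,w)+\langle w,b\rangle\le2t\|w\|+t^2\|w\|\le3t\|w\|.$$
This proves the claim.

Choose $t_n\to0$ slowly enough that (9) is available at index $n$ with $t=t_n$. The corresponding pairs satisfy (8) with $\delta_n=(D+3)t_n$. Lemma 4 completes the proof. $\square$

**Theorem 2.** *Let $K$ be bounded, and suppose that $rB\subset K-Z$ for some $r>0$. If $K'$ is closed and convex and $\mathcal H(K',K)\le r/2$, then $S(K')=K'\cap Z\ne\emptyset$ and*
$$\mathcal H\big(S(K'),S(K)\big)\le\Big(3+\frac{2D}{r}\Big)\mathcal H(K',K).\tag{11}$$

*Proof.* Put $\delta=\mathcal H(K',K)$. The set $K'-Z$ is closed and convex, since $K'$ is weakly compact. Its support function at $f\in X^*$ is at least $(r-\delta)\|f\|$. Hence
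$$(r/2)B\subset K'-Z.\tag{12}$$
In particular, $\emptyset\ne K'\cap Z\subset S(K')$.

Conversely, let $x\in S(K')$ have multiplier $w$. For $k\in K'$ and $z\in Z$, monotonicity gives
$$\langle w,k-z\rangle=\langle w,k-x\rangle+\langle w-0,x-z\rangle\ge0.$$
By (12), $w=0$, so $x\in Z$. Thus $S(K')=K'\cap Z$, and likewise $S(K)=K\cap Z$.

The estimate now follows from the convexity argument of Robinson [16]. Assume $\delta>0$, and let $P,Q$ denote $K,K'$ in either order. Given $x\in P\cap Z$, choose $q\in Q$ with $\|q-x\|\le\delta$. Since $(r/2)B\subset Q-Z$, there are $q'\in Q$ and $z'\in Z$ with $q'-z'=\frac r{2\delta}(x-q)$. For $\lambda=2\delta/(r+2\delta)$, the point
$$x'=(1-\lambda)q+\lambda q'=(1-\lambda)x+\lambda z'$$
lies in $Q\cap Z$. Since $\operatorname{diam}Q\le D+r$, we get $\|x'-x\|\le\delta+\frac{2\delta}r(D+r)$. This proves (11). $\square$

We can now state the main criterion.

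**Theorem 3.** *Let $K$ be bounded and $S(K)=\{x^*\}$. The following statements are equivalent:*

(i) *$\mathrm{GMVI}(F,\phi,K)$ is constraint stable;*

(ii) *$y_n\to x^*$ whenever $\{T_n\}$ is a rank-one deformation and $y_n\in S(T_nK)$;*

(iii) *$\mathrm{GMVI}(F,\phi,K)$ is Hadamard well-posed or transversal.*

*In a Hilbert space, "rank-one" may be replaced by "rigid" in* (ii).

*Proof.* Every deformation satisfies $\mathcal H(T_nK,K)\to0$, so (i) implies (ii).

If (ii) holds and the problem is not transversal, Theorem 1 shows that every LP approximating sequence converges to $x^*$. Thus (ii) implies (iii).

Assume (iii). In the transversal case, (i) follows from Theorem 2. In the well-posed case, let $K_n$ and $y_n$ be as in Definition 3, and let $w_n$ be a multiplier of $y_n$ on $K_n$. Then $d(y_n,K)\to0$ and
$$\gamma(y_n,w_n)\le\mathcal H(K_n,K)\|w_n\|.$$
By Lemma 1, $\{y_n\}$ is LP approximating, so $y_n\to x^*$. $\square$

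In the examples, $\{e_j\}$ is the standard basis of $\ell^2$, $B_2$ is the closed unit ball of $\ell^2$, and $R$ is the diagonal operator $Re_j=e_j/j$.

*Remark 1.* Let $X=\mathbf R\times\ell^2$ and $\phi=0$. In both problems below, $0$ is the unique solution and $\{(0,e_n)\}$ is LP approximating. Thus neither problem is Hadamard well-posed.

(a) Let $F(s,y)=(0,Ry)$ and $K=\{0\}\times B_2$. Then $K-Z=\mathbf R\times B_2$, so the problem is constraint stable. The transversal alternative is therefore needed even for sets without interior.

(b) Let $F(s,y)=(1,Ry)$ and $K=[0,1]\times B_2$. The solution on $K+(\sigma,b)$ is $(\sigma,0)$ when $\|b\|<1$. But $Z=\emptyset$, so the problem is not constraint stable. Translations alone therefore do not suffice in (ii).

For unbounded sets, a small rotation can have infinite Hausdorff distance from the original set. We therefore use *bounded Hausdorff convergence* [4, 17], which means that $d(\cdot,K_n)\to d(\cdot,K)$ uniformly on bounded sets.

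**Theorem 4.** *Let $K$ be possibly unbounded, let $S(K)=\{x^*\}$, and put $K_0=K\cap(x^*+B)$. The following statements are equivalent:*

(i) *whenever closed convex sets $K_n$ converge to $K$ in the bounded Hausdorff sense, $S(K_n)$ is eventually nonempty and $\mathcal H(S(K_n),\{x^*\})\to0$;*

(ii) *$y_n\to x^*$ whenever $\{T_n\}$ is a rank-one deformation and $y_n\in S(T_nK)$;*

(iii) *$\mathrm{GMVI}(F,\phi,K_0)$ is Hadamard well-posed, or $0\in\operatorname{int}(K-Z)$.*

*In a Hilbert space, "rank-one" may be replaced by "rigid" in* (ii).

*Proof.* Put $U=x^*+B$. By Proposition 1(iii), being a solution is a local property: if $C$ and $V$ are closed and convex and $x\in C\cap\operatorname{int}V$, then
$$x\in S(C)\iff x\in S(C\cap V).\tag{13}$$
Since $S(K_0)$ is convex, it follows that $S(K_0)=\{x^*\}$.

Transversality on $K_0$ clearly implies transversality on $K$. Conversely, suppose that $0\in\operatorname{int}(K-Z)$. Then $K\cap Z\ne\emptyset$, so $x^*\in Z$. For $k\in K$ and $z\in Z$, moving both points toward $x^*$ shows that $\lambda(k-z)\in K_0-Z$ for small $\lambda>0$. The closed convex set $K_0-Z$ is therefore absorbing, and Baire's theorem gives $0\in\operatorname{int}(K_0-Z)$.

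(i)$\Rightarrow$(ii). For any deformation, $T_n$ and $T_n^{-1}$ converge to the identity uniformly on bounded sets. Hence $T_nK\to K$ in the bounded Hausdorff sense.

(ii)$\Rightarrow$(iii). Suppose that (iii) fails. Then the problem on $K_0$ is not transversal and has an LP approximating sequence $x_n\not\to x^*$. By convexity, $x_n'=(x_n+x^*)/2$ is a Minty sequence for $K_0$. Theorem 1 gives a deformation of the required kind and $y_n\in S(T_nK_0)$ with $y_n-x_n'\to0$. Since
$$\limsup\|T_n^{-1}y_n-x^*\|\le\tfrac12,$$
we eventually have $y_n\in\operatorname{int}T_nU$. By (13), $y_n\in S(T_nK)$. As $y_n\not\to x^*$, statement (ii) fails.

(iii)$\Rightarrow$(i). Fix $n$ so large that $\delta=\sup_U|d(\cdot,K_n)-d(\cdot,K)|\le1$. Let $P,Q$ denote $K,K_n$ in either order. Given $x\in P\cap U$, choose $q,q_0\in Q$ with $\|q-x\|\le\delta$ and $\|q_0-x^*\|\le\delta$. The point $q'=(1-\delta)q+\delta q_0$ satisfies
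$$\|q'-x^*\|\le(1-\delta)(1+\delta)+\delta^2=1,\qquad\|q'-x\|\le4\delta.$$
Thus $\mathcal H(K_n\cap U,K_0)\to0$.

By Theorem 3, the nonempty sets $S(K_n\cap U)$ converge to $\{x^*\}$ in the Hausdorff distance. For large $n$ they lie in $x^*+\frac12B$, and hence in $S(K_n)$ by (13). The set $S(K_n)$ is convex and $S(K_n)\cap U\subset S(K_n\cap U)$, so it has no point outside $U$. Therefore $S(K_n)=S(K_n\cap U)$, which proves (i). $\square$

## 4. Outer Perturbations and Geometric Conditions for Stability

In this section, we study the inclusion $K\subset K_n$ in Definition 2, and then determine when stability is automatic.

**Proposition 3.** *If $K$ is bounded, deleting the requirement $K\subset K_n$ from Definition 2 does not change the notion of Hadamard well-posedness.*

*Proof.* Assume (3) without the inclusion, and choose $\delta_n>\mathcal H(K_n,K)$ with $\delta_n\to0$. Approximating $k\in K$ by a point of $K_n$ gives
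$$\langle u_n,x_n-k\rangle+\phi(x_n)-\phi(k)\le|\lambda_n|+2\sup_X|\phi_n-\phi|+\delta_n(\|u_n\|+\ell).\tag{14}$$
Since $\phi$ is bounded on bounded sets, $\gamma(x_n,u_n)-\delta_n\|u_n\|$ is bounded above. Inequality (5), applied to the data $(F,0)$, shows that $\{u_n\}$ is bounded. By (14), $\{x_n\}$ is LP approximating. $\square$

For unbounded sets, this fails even when $K$ is a subspace and $F$ is Lipschitz and strictly monotone.

*Example 1.* Let $X=\ell^2\times\ell^2\times\ell^2$, $K=\{0\}\times\ell^2\times\ell^2$ and $\phi=0$. The vector $c=(1/(2j))_{j\ge1}$ has norm less than $1$ and is not in the range of $R$. Let $h(s)$ be the distance from $s\in\ell^2$ to the compact set $\{0\}\cup\{e_j/j:j\ge1\}$. Define
$$F(s,y,z)=\big(s+y,\ R^2y-s,\ R^2z-h(s)Rc\big).$$
This mapping is Lipschitz. It is strictly monotone because, writing $\Delta$ for differences at two points,
$$\begin{aligned}\langle\Delta F,\Delta x\rangle&=\|\Delta s\|^2+\|R\Delta y\|^2+\|R\Delta z\|^2-\Delta h\,\langle c,R\Delta z\rangle\\&\ge\tfrac12\|\Delta s\|^2+\|R\Delta y\|^2+\tfrac12\|R\Delta z\|^2.\end{aligned}$$

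If $\gamma(x,F(x))$ is finite, the last two components of $F(x)$ vanish. Then $Rz=h(s)c$, which forces $h(s)=0$ and $z=0$. Hence $x=0$, or $x$ is one of the points
$$p_j=(e_j/j,\ je_j,\ 0),\qquad\text{for which}\quad\gamma(p_j,F(p_j))=1+j^{-2}.$$
Every LP approximating sequence is therefore eventually zero, and the problem is Hadamard well-posed.

However, $p_j$ solves the problem on $K+(e_j/j,0,0)$. This set has Hausdorff distance $1/j$ from $K$, while $\|p_j\|\to\infty$.

We next ask whether enlarging $K$, with no other perturbation, already detects ill-posedness.

**Lemma 5.** *Let $K$ be bounded and $S(K)=\{x^*\}$. Suppose that $x^*$ has exactly one multiplier $w^*$, and let $z\in X$ satisfy $\alpha:=\langle w^*,z-x^*\rangle<0$. For every LP approximating sequence $\{x_n\}$ there are $y_n\in\operatorname{conv}(K\cup\{z\})$ and $w_n'\in A(y_n)$ such that*
$$y_n-x_n\to0,\qquad\gamma(y_n,w_n')\le0.$$

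*Proof.* We first show that every sequence of pairs $(y_n,w_n)$ satisfying the hypotheses of the second part of Lemma 1 has the property
$$\langle w_n,z-y_n\rangle\to\alpha.\tag{15}$$
By Lemmas 1 and 3, $\{w_n\}$ is bounded, $y_n\rightharpoonup x^*$, and $\limsup\langle w_n,y_n-k\rangle\le0$ for each $k\in K$. If $w_n\rightharpoonup w$ along a subsequence, Proposition 1(ii) gives $w\in A(x^*)$ and $\langle w_n,y_n-x^*\rangle\to0$ along it. Hence $\langle w,x^*-k\rangle\le0$ for all $k\in K$, so $w=w^*$. This proves (15).

By Lemma 3, we may assume that $x_n\in K$, $w_n\in A(x_n)$ and $\epsilon_n:=\gamma(x_n,w_n)\to0$. Fix $t\in(0,1)$, and choose $s_n\in(0,1/2]$ with $s_n\to0$ and $\epsilon_n/s_n\to0$. Apply Lemma 2 to
$$C_n=(1-s_n)K+s_nz,\qquad c_n=(1-s_n)x_n+s_nz.$$
We obtain $y_n=(1-s_n)k_n+s_nz$ with $k_n\in K$, and $w_n'\in A(y_n)$. In particular, $d(y_n,K)\to0$ and $\limsup\|y_n-x_n\|\le tD$.

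Put $\alpha_n=\langle w_n,z-x_n\rangle$ and $\alpha_n'=\langle w_n',z-y_n\rangle$. By (15), $\alpha_n\to\alpha$. Monotonicity gives
$$\langle w_n',x_n-y_n\rangle\le\langle w_n,x_n-y_n\rangle\le\epsilon_n-s_n\alpha_n.$$
Since $c_n-y_n=(1-s_n)(x_n-y_n)+s_n(z-y_n)$, it follows that
$$\langle w_n',c_n-y_n\rangle\le\epsilon_n+s_n\big(\alpha_n'-(1-s_n)\alpha_n\big).$$
Also, $\gamma_{C_n}(y_n,w_n')=(1-s_n)\gamma(y_n,w_n')-s_n\alpha_n'$. Therefore (7) yields
$$(1-s_n)\gamma(y_n,w_n')\le s_n\Big[\alpha_n'+\frac1t\Big(\frac{\epsilon_n}{s_n}+\alpha_n'-(1-s_n)\alpha_n\Big)\Big].\tag{16}$$

The sequence $\{z-y_n\}$ is bounded, so $|\alpha_n'|$ is at most a constant times $\|w_n'\|$. Thus (16) shows that $(y_n,w_n')$ satisfies (6). By (15), $\alpha_n'\to\alpha$. The bracket in (16) then tends to $\alpha<0$, so $\gamma(y_n,w_n')<0$ for large $n$. Since $t$ was arbitrary, a diagonal choice with $t\to0$ completes the proof. $\square$

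**Theorem 5.** *Let $K$ be bounded, $S(K)=\{x^*\}$ and $x^*\notin Z$.*

(i) *If $x^*$ has exactly one multiplier, then outer stability, constraint stability and Hadamard well-posedness are equivalent. This applies, in particular, if $F(x^*)$ is a singleton and $\phi$ is Gâteaux differentiable at $x^*$.*

(ii) *If $F(x^*)$ is a singleton, the problem is Hadamard well-posed if and only if $y_n\to x^*$ whenever $d(y_n,K)\to0$ and $y_n\in S(K\cup\{y_n\})$.*

*Proof.* (i) By Theorem 3, it remains to show that outer stability implies LP well-posedness. The multiplier is nonzero because $x^*\notin Z$, so a point $z$ as in Lemma 5 exists. Given an LP approximating sequence $\{x_n\}$, take $y_n$ from that lemma. The sets $K_n=\operatorname{conv}(K\cup\{y_n\})$ are closed and convex, and
$$\mathcal H(K_n,K)=d(y_n,K)\to0.$$
Since $\gamma(y_n,w_n')\le0$, we have $y_n\in S(K_n)$. Hence $y_n\to x^*$, and so $x_n\to x^*$.

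(ii) Necessity follows from Definition 2. For sufficiency, let $F(x^*)=\{u^*\}$. Since $x^*\notin Z$, there is $z\in X$ with
$$\langle u^*,z-x^*\rangle+\phi(z)-\phi(x^*)<0.$$
On $X\times\mathbf R$, consider the data
$$\tilde F(x,\rho)=F(x)\times\{1\},\qquad\tilde\phi=0,\qquad\tilde K=\{(k,\rho):k\in K,\ \phi(k)\le\rho\le\sup\nolimits_K\phi\}.$$
They satisfy (H), and $\tilde K$ is bounded, closed and convex. The unique solution is $(x^*,\phi(x^*))$, and its unique multiplier is $(u^*,1)$.

If $\{x_n\}$ is LP approximating for the original problem, then $\{(x_n,\phi(x_n))\}$ is LP approximating for the new one. Apply Lemma 5 with the point $(z,\phi(z))$. We obtain $(y_n,\rho_n)$ in the epigraph of $\phi$ and $u_n\in F(y_n)$ such that $y_n-x_n\to0$ and
$$\langle u_n,y_n-k\rangle+\rho_n-\phi(k)\le0,\qquad\forall k\in K.$$
Since $\rho_n\ge\phi(y_n)$, we have $y_n\in S(K\cup\{y_n\})$. Thus $y_n\to x^*$, and $x_n\to x^*$. $\square$

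Uniqueness of the multiplier cannot be omitted from (i), even for a bounded linear operator $F$.

*Example 2.* Let $X=\mathbf R\times\ell^2\times\ell^2$ and $K=[0,1]\times4B_2\times4B_2$. On $\ell^2$, put $\nu(z)=\sup_j(z_j-1/j)$. This function is convex, nonnegative and $1$-Lipschitz, with $\nu(0)=0$. Since $z_j\to0$, we have $\nu(tz)/t\to0$ as $t\downarrow0$. Define
$$F(s,y,z)=(0,z,-y),\qquad\phi(s,y,z)=\max\{s,\ 2s+\nu(z)\}.$$
Every subgradient of $\phi$ has the form $(a,0,b)$ with $1\le a\le2$ and $\|b\|\le1$. Thus $Z=\emptyset$. For $x=(s,y,z)$ and $w=(a,z,b-y)\in A(x)$,
$$\gamma(x,w)=as+\langle b,z\rangle+4\|z\|+4\|b-y\|.\tag{17}$$

Suppose that $\gamma(x,w)\le0$. Then $s\le0$ and $3\|z\|+4\|b-y\|\le2|s|$. If $s<0$, then $2s+\nu(z)<s$, so $b=0$. If $s=0$, then $z=0$, and again $b=0$ because all directional derivatives of $\nu$ at $0$ vanish. Consequently,
$$\|x\|\le2|s|\le2d(x,K).$$
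So $S(K)=\{0\}$, and the problem is outer stable.

At $x_n=(0,e_n,e_n/n)$, however, $(2,0,e_n)$ is a subgradient of $\phi$, and (17) equals $5/n$. Hence the problem is not Hadamard well-posed. By Theorem 3, it is not constraint stable either.

Recall that $\bar x\in K$ is a *point of continuity* of $K$ if every sequence in $K$ converging weakly to $\bar x$ converges in norm. It is a *support point* if some nonzero functional attains its infimum over $K$ at $\bar x$. For best approximation problems, the connection between well-posedness and conditions of the first kind is classical [2, 18].

**Theorem 6.** *Let $K$ be bounded and $\bar x\in K$. Consider all problems $\mathrm{GMVI}(F,\phi,K)$ satisfying* (H) *for which $F+\partial\phi$ is strictly monotone and $S(K)=\{\bar x\}$.*

(i) *All of them are Hadamard well-posed if and only if $\bar x$ is a point of continuity.*

(ii) *All of them are constraint stable if and only if $\bar x$ is a point of continuity or an interior point.*

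(iii) *All of them are outer stable if and only if $\bar x$ is a point of continuity or is not a support point.*

*The sufficiency assertions in* (i) *and* (ii) *hold without strict monotonicity.*

*Proof.* Let $\bar x$ be a point of continuity. An LP approximating sequence converges weakly to $\bar x$ by Lemma 3, and it is asymptotic to a sequence in $K$. It therefore converges in norm. The problem is Hadamard well-posed, and Theorem 3 gives both kinds of stability.

If $\bar x$ is not a support point, its multiplier is zero, so $\bar x\in Z$. Under strict monotonicity, $\bar x$ is then the only solution on every closed convex set containing $K$, which gives outer stability. If $\bar x\in\operatorname{int}K$, then $\bar x\in Z$ also gives transversality, and hence constraint stability.

For necessity, translate so that $\bar x=0$, and suppose that $k_n\in K$, $k_n\rightharpoonup0$ and $k_n\not\to0$. Let $Y$ be the closed linear span of the $k_n$. Choose unit functionals $f_j\in X^*$, $j\ge1$, that separate the points of $Y$. The reflexive space $X/Y$ has an equivalent strictly convex norm $|\cdot|$ [19]. Put
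$$q(x)^2=|x+Y|^2+\sum_{j\ge1}2^{-j}\langle f_j,x\rangle^2,\qquad\phi(x)=\sqrt{1+q(x)^2}.$$
Then $q$ is a continuous, strictly convex norm, and $q(k_n)\to0$. The function $\phi$ is Lipschitz and strictly convex, and $\partial\phi(0)=\{0\}$.

Take $F=0$. Then $Z=S(K)=\{0\}$, and $\{k_n\}$ is LP approximating. This proves necessity in (i). If $0\notin\operatorname{int}K$, this problem is also not transversal, so Theorem 3 proves necessity in (ii).

Finally, suppose that $f\ne0$ attains its infimum over $K$ at $0$, and take $F\equiv f$. Then $S(K)=\{0\}$ and $A(0)=\{f\}$. Since $\langle f,k_n\rangle\to0$, the sequence $\{k_n\}$ is again LP approximating. Theorem 5(i) proves necessity in (iii). $\square$

**Corollary 1.** *Consider data satisfying* (H).

(i) *For bounded $K$, every uniquely solvable problem on $K$ is Hadamard well-posed if and only if $K$ is compact.*

(ii) *Every uniquely solvable problem on $B$ is constraint stable if and only if $X$ has the Kadec–Klee property, that is, $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.*

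*Proof.* A weakly compact set is compact exactly when all its points are points of continuity. The Kadec–Klee property says exactly that every point of the unit sphere is a point of continuity of $B$. Now apply Theorem 6. $\square$

*Remark 2.* Let $K=\{x\in\ell^2:\sum_j|x_j|\le1\}$. Every support point has $\ell^1$-norm one. A sequence in $K$ converging coordinatewise to such a point converges in $\ell^1$, and hence in $\ell^2$. The origin, on the other hand, is neither an interior point nor a point of continuity. By Theorem 6, every strictly monotone problem on $K$ is outer stable, but some are not constraint stable. The problem with $F=0$ constructed above has exactly one multiplier, so the assumption $x^*\notin Z$ cannot be omitted from Theorem 5(i).

## 5. Concluding Remarks

Under (H) and for bounded $K$, Theorem 3 sharpens Theorems 1 and 2 of [11]. Outside the transversal case, Hadamard well-posedness can be tested on affine copies of $K$, without changing the operator or the functional. In the transversal case, small convex perturbations of $K$ cannot detect ill-posedness at all.

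Proposition 3 and Example 1 show that the inclusion $K\subset K_n$ in the definition of [11] is unnecessary for bounded sets but is needed for Theorem 2 of [11] in general.

Theorem 4 of [11] asserts that unique solvability implies Hadamard well-posedness for monotone problems in reflexive spaces. Its proof relies on norm convergent subsequences of bounded sequences, and the statement needs a compactness assumption. The problem with $F=0$ in the proof of Theorem 6 is a counterexample on the unit ball of every infinite-dimensional reflexive space, and Corollary 1(i) gives the exact condition for bounded sets.
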